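# Beyond Weak Signals: When Atypical Inputs Are More Overconfident, and When They Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuksekgonul, Zhang, Zou and Guestrin proved that logistic regression is more overconfident on more atypical inputs, provided the signal strength $\gamma$ and the aspect ratio $\kappa=d/n$ are both small. We show that either restriction can be removed, but not both. The gap between a group's confidence and its accuracy increases with atypicality at every signal strength once $n\ge C(1+\gamma)d$. Up to the absolute constant $C$, this is the sample size at which the estimator begins to exist. For weak signals, the ordering holds at every $\kappa<1/2$. Near the separability threshold it is reversed, for every $\gamma>0$. We give an explicit criterion for the direction and size of the effect, and find the sharp signal bound for the pooled quantity in the original theorem. Finally, we show that *the ordering needs no smallness assumption if inputs are compared at equal confidence, or if the model is first temperature scaled.*

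## 1 Introduction

*Atypicality* measures how poorly an input is represented in the training distribution. A classifier that reports 90% confidence may be right nine times in ten on ordinary inputs, and less often on rare ones. Yuksekgonul et al. [1] documented this behavior in image and language models. Their Theorem 3.1 explains it in well-specified logistic regression with Gaussian inputs: the average signed calibration error is nonnegative and increases from each atypicality quantile to the next.

That theorem requires $\|\beta^*\|\le c_0$ for an unspecified small $c_0$. Its restatement and proof in the appendix of [1] also require $d/n$ to be small. It therefore concerns nearly random labels and abundant data. We ask what happens in the rest of the region where the estimator exists.

**Contributions:**

**1. Remove Each Restriction.** The gap between group confidence and group accuracy increases with atypicality for all $\gamma$, under a sample size condition of optimal order. For weak signals it does so at all $\kappa<1/2$. Both results allow exponentially many groups.

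**2. Locate the Failures.** The ordering reverses near separability. An explicit quantity determines its direction at all but finitely many $\kappa$. For the pooled quantity analyzed in [1], the supremum of admissible $c_0$ is the root $\gamma_c\in(\sqrt2,1.9)$ of an explicit equation.

**3. Find Comparisons That Never Reverse.** At equal confidence, more atypical inputs have strictly lower accuracy. More atypical groups also need strictly larger temperatures. Both statements hold in finite dimension and beyond Gaussian inputs. In the Gaussian model, temperature scaling restores the increasing order wherever the estimator exists.

## 2 Measuring Overconfidence with Atypicality

**Data Generative Model:** As in [1], let $Y\in\{-1,1\}$ and
$$X\sim N(0,I_d),\qquad \mathbb P(Y=1\mid X)=\sigma(\langle\beta^*,X\rangle),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
We fix $\gamma=\|\beta^*\|>0$ and let $n,d\to\infty$ with $d/n\to\kappa$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $G,Z,Z_i$ denote independent standard normal variables.

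**The Estimator:** From $n$ i.i.d. samples we fit
$$\hat\beta=\arg\min_\beta\sum_{i=1}^n\log(1+e^{-y_i\beta^\top x_i}),\qquad \hat{\mathbb P}_1(x)=\sigma(\hat\beta^\top x).$$
Let $M$ have density $2\sigma(\gamma x)\varphi(x)$ and be independent of $G$. The estimator exists with probability tending to one if $\kappa<h(\gamma)$, and with probability tending to zero if $\kappa>h(\gamma)$, where [4]
$$h(\gamma)=\min_{t\in\mathbb R}\mathbb E(G+tM)_-^2 .$$
Here $h(0)=1/2$, and the choices $t=0$ and $t=\gamma$ give $h(\gamma)\le\min\{1/2,C/\gamma\}$.

Write $\hat R=\|\hat\beta\|$, and let $\hat\theta$ be the angle between $\hat\beta$ and $\beta^*$. For $\kappa<h(\gamma)$ these converge to constants $R$ and $\theta$ (Fact A.1).

**Calibration:** The atypicality of $x$ is $a(x)=\|x\|^2/2$. Its quantiles split the inputs into $K$ equally likely groups $A_1,\dots,A_K$, from most to least typical. Test probabilities are conditional on the training data. Since $(X,Y)\overset d=(-X,-Y)$, we also condition on $\hat{\mathbb P}_1(X)>1/2$, as [1] does. For $u\in(1/2,1)$ put
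$$\Delta(u)=u-\mathbb P(Y=1\mid\hat{\mathbb P}_1(X)=u),\qquad \Delta_k(u)=u-\mathbb P(Y=1\mid\hat{\mathbb P}_1(X)=u,\ X\in A_k).$$

**Definition 2.1 (Pooled and Group Gaps).** The pooled gap and the group gap of $A_k$ are
$$\Pi_k=\mathbb E[\Delta(\hat{\mathbb P}_1(X))\mid X\in A_k],\qquad \Gamma_k=\mathbb E[\Delta_k(\hat{\mathbb P}_1(X))\mid X\in A_k].$$

The proof in [1] treats $\Pi_k$, which uses one calibration curve for all groups. The group gap $\Gamma_k$ is the group's mean confidence minus its accuracy. When $\Delta_k\ge0$, it is the group's calibration error, which the experiments in [1] estimate. We treat both.

**Definition 2.2 (Ordering).** A family of gaps is *increasing* if, for some $c'>0$ and with probability tending to one, it is strictly increasing in $k$ simultaneously for all $2\le K\le e^{c'd}$. We define *decreasing* in the same way.

We omit $\gamma=0$ because it is immediate: accuracy is $1/2$ everywhere, while mean confidence grows with $\|X\|$. By affine equivariance, the Gaussian results below extend to $X\sim N(0,\Sigma)$ with $a(x)=x^\top\Sigma^{-1}x/2$ and $\gamma^2=\beta^{*\top}\Sigma\beta^*$.

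## 3 Understanding When Atypicality Increases Overconfidence

### 3.1 Either Restriction Can Be Removed, but Not Both

**Theorem 3.1.** *There are absolute constants $c>0$ and $\gamma_c\in(\sqrt2,1.9)$ with the following properties.*

**(a) Every signal strength.** *If $\gamma>0$ and $0<\kappa\le c/(1+\gamma)$, then $\kappa<h(\gamma)$ and the group gaps are increasing.*

**(b) Every aspect ratio.** *For each $\kappa_1<1/2$ there is $c_0>0$ such that, if $0<\gamma\le c_0$ and $0<\kappa\le\kappa_1$, then $\kappa<h(\gamma)$ and both families of gaps are increasing.*

**(c) Sharp signal bound for pooled gaps.** *For each $c_0<\gamma_c$ there is $\kappa_0>0$ such that the pooled gaps are increasing whenever $0<\gamma\le c_0$ and $0<\kappa\le\kappa_0$. For each $\gamma>\gamma_c$, they are decreasing at all sufficiently small $\kappa$.*

**(d) Reversal.** *For each $\gamma>0$, both families are decreasing at all $\kappa<h(\gamma)$ sufficiently close to $h(\gamma)$.*

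**(e) The remaining range.** *For each $\gamma>0$ and all but finitely many $\kappa\in(0,h(\gamma))$, the group gaps are increasing or decreasing, according to the sign of $D_\Gamma$ in (1) below. If $\gamma\ne\gamma_c$, the same holds for the pooled gaps and $D_\Pi$.*

*In (a)–(d), all $\Delta_k(u)$, $\Pi_k$ and $\Gamma_k$ are positive with probability tending to one.*

Parts (b) and (c) each contain the theorem of [1]. The condition in (a) has optimal order, since $h(\gamma)\le C/(1+\gamma)$. By (d), it cannot be relaxed to $\kappa<h(\gamma)$, however weak the signal. The proof is in Appendix A.6.

### 3.2 Characterizing the Direction and Size of the Effect

A standard logistic variable has the law of $VZ$, where $V$ is twice a Kolmogorov variable and is independent of $Z$ [7, 8]. Set
$$W=V^2+\gamma^2,\qquad V_\theta=\sqrt{V^2+\gamma^2\sin^2\theta},\qquad F(v)=\mathbb E\frac{vV}{v^2+V^2},$$
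and define
$$\pi D_\Gamma=F(R)-\gamma\cos\theta\ \mathbb E\frac{V^2}{WV_\theta},\qquad \pi D_\Pi=F(R)-\gamma\cos\theta\ \mathbb E\frac{V_\theta}{W}. \tag{1}$$
For $0<\theta<\pi/2$ we have $V_\theta>V$, so $D_\Gamma>D_\Pi$.

**Proposition 3.2.** *Let $\hat\beta$ be any estimator with $(\hat R,\hat\theta)\to(R,\theta)\in(0,\infty)\times(0,\pi/2)$ in probability. The group gaps are increasing if $D_\Gamma>0$ and decreasing if $D_\Gamma<0$. For fixed $K$ and $2\le k\le K$,*
$$\sqrt{2d}\,(\Gamma_k-\Gamma_{k-1})\to D_\Gamma\,(z_k-z_{k-1})\quad\text{in probability},$$
*where $z_k=\mathbb E[Z\mid (k-1)/K<\Phi(Z)\le k/K]$. The same statements hold for $\Pi_k$ and $D_\Pi$.*

The two terms of $D_\Gamma$ measure how fast confidence and accuracy grow with the input norm. Near separability, confidence is already close to one, while accuracy can still grow. This causes the reversal.

In the regime of Theorem 3.1(a) with $\gamma\ge1$, expansion (9) gives $D_\Gamma\asymp\kappa$ uniformly in $\gamma$. For fixed $K$, adjacent group gaps then differ by order $\sqrt d/n$.

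### 3.3 At Equal Confidence, Atypical Inputs Are Always Less Accurate

Call $X$ *radial* if its density is a positive, continuous, strictly decreasing function of $\|x\|$. Gaussian and multivariate Student laws are examples. We define the groups by quantiles of the negative log-density, or equivalently of $\|X\|$.

**Theorem 3.3.** *Let $d\ge2$ and let $X$ be radial. Suppose $\mathbb P(Y=1\mid X)=\Lambda(\langle\beta^*,X\rangle)$, where $\Lambda$ is a distribution function whose density is continuous, even, and strictly decreasing on $[0,\infty)$. Let $\hat\beta$ be any vector with $0<\hat\theta<\pi/2$.*

*For every $K$ and every $u\in(1/2,1)$, $\Delta_k(u)$ is strictly increasing in $k$ over the groups in which confidence $u$ has positive density. If $\Lambda=\sigma$ and $\hat R\ge\gamma\cos\hat\theta$, then $\Delta(u)$ and all these $\Delta_k(u)$ are positive.*

For the estimator of §2, the angle condition holds with probability tending to one for **all** $\gamma>0$ and $\kappa<h(\gamma)$ (Lemma A.3). The reversal in Theorem 3.1(d) is therefore an instance of Simpson's paradox. Atypical inputs are more overconfident at each confidence level, yet less overconfident on average.

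## 4 Using Atypicality to Understand Recalibration

Temperature scaling [15] replaces $\hat\beta$ by $\hat\beta/\tau$. We take $\tau>0$ to minimize the population cross-entropy, either over all inputs or within one group.

### 4.1 A Single Temperature Makes the Gaps Increasing

**Theorem 4.1.** *In the Gaussian logistic model, let $\hat\beta$ be any estimator with $\hat\theta\to\theta\in(0,\pi/2)$ in probability. After global temperature scaling, its group gaps are increasing. In particular, this holds for the estimator of §2 at every $\gamma>0$ and every $\kappa\in(0,h(\gamma))$.*

### 4.2 More Atypical Groups Need Larger Temperatures

**Theorem 4.2.** *Let $d\ge2$, let $X$ be radial with $\mathbb E\|X\|<\infty$, and let the labels follow the logistic model. For any $\hat\beta$ with $0<\hat\theta<\pi/2$ and any $K\ge2$, the optimal group temperatures satisfy $\tau_1<\dots<\tau_K$.*

This proves, in the linear model, the monotone relation between temperature and atypicality that [1] observed empirically. Both proofs are in Appendix A.7.

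## 5 Additional Related Work

**Calibration in High Dimensions:** Bai et al. [2] proved that logistic regression is overconfident at small $\kappa$. They derived the pooled calibration curve and a first-order expansion of the Sur–Candès equations [3] at fixed $\gamma$. Lemma A.2 is a version of their expansion that is uniform in $\gamma$. Chen and Mazumdar [14] also expand the limiting norm at small $\kappa$. Clarté et al. [9, 10] compute limiting calibration curves and analyze temperature scaling, and Li and Sur [11] build calibrated predictors from the angle $\hat\theta$. These calibration results condition on the score and do not compare atypicality groups.

**Existence of the Estimator:** We use the threshold of [4], the limits in [3, 5], and the existence and uniqueness theorem of Koriyama and Bellec [6]. Lemmas A.3 and A.4 use convexity arguments in the spirit of [6]. Chardon et al. [13] study existence in finite samples.

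**Atypicality:** The closest result is Theorem 3.1 of [1], from which we take the separation of the test input into radius and direction. We know of no published strengthening of it. Xiong et al. [12] found empirically that low-density inputs are more overconfident at equal confidence, and that this persists after temperature scaling. Theorems 3.3 and 4.1 establish these effects for linear classifiers.

## 6 Conclusion

The link between atypicality and overconfidence extends to arbitrarily strong signals. For group averages it holds once the sample size exceeds the existence threshold by a constant factor, and it reverses close to that threshold. At equal confidence it holds throughout. Empirical comparisons of atypicality groups should therefore control for confidence.

## A Proofs

### A.1 Results from the Literature

For $(\alpha,s,\lambda)\in\mathbb R\times(0,\infty)^2$, define $P$ and $\psi$ by
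$$P=\alpha M+sG+\lambda\psi,\qquad \psi=\sigma(-P).$$
After absorbing the sign of the label, the Sur–Candès system reads
$$\mathbb E[M\psi]=0,\qquad \lambda^2\,\mathbb E\psi^2=\kappa s^2,\qquad \lambda\,\mathbb E[G\psi]=-\kappa s. \tag{2}$$

**Fact A.1.** *For $\gamma\ge0$ and $0<\kappa<1$, system (2) has a solution if and only if $\kappa<h(\gamma)$, and the solution is unique [6, Theorem 2.7]. The minimum defining $h$ is attained [6, Lemma A.1]. If $\gamma>0$ and $\kappa<h(\gamma)$, then $(\hat R\cos\hat\theta,\hat R\sin\hat\theta)\to(\alpha,s)$ in probability ([3]; [5, Lemma 3.1]).*

Thus $R^2=\alpha^2+s^2$ and $\cos\theta=\alpha/R$. As a function of $\alpha M+sG$, the variable $\psi$ has derivative
$$\psi'=-\frac{\sigma'(P)}{1+\lambda\sigma'(P)}\in[-\psi,0).$$
By Gaussian integration by parts, the last equation of (2) is equivalent to $-\lambda\mathbb E\psi'=\kappa$.

The mixture representation [7, 8] says that $\sigma(x)=\mathbb E\Phi(x/V)$. A ratio of independent standard normals is Cauchy, so
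$$\mathbb E\sigma(x|Z_1|+yZ_2)=\frac12+\frac1\pi\mathbb E\arctan\frac{x}{\sqrt{V^2+y^2}}. \tag{3}$$
Differentiating at $y=0$ gives
$$F(v)=\pi\,\mathbb E[v|Z|\sigma'(vZ)]. \tag{4}$$
The logistic law has first absolute moment $2\log2$, variance $\pi^2/3$, and density $\frac14-\frac{x^2}{16}+O(x^4)$. Hence
$$\mathbb EV=\sqrt{2\pi}\log2,\quad \mathbb EV^2=\frac{\pi^2}3,\quad \mathbb EV^{-1}=\frac{\sqrt{2\pi}}4,\quad \mathbb EV^{-3}=\frac{\sqrt{2\pi}}8. \tag{5}$$
Finally, $I(\gamma):=\mathbb E\sigma'(\gamma Z)$ is the density of $VZ_1+\gamma Z_2$ at zero. By Jensen's inequality,
$$I(\gamma)=\mathbb E(2\pi W)^{-1/2}\ge\frac1{5(1+\gamma)}. \tag{6}$$

### A.2 Proof of Proposition 3.2

By passing to subsequences, it suffices to treat deterministic sequences $(\hat R,\hat\theta)\to(R,\theta)$, with $c'$ depending only on $(\gamma,R,\theta)$.

**Reducing to the radius.** Write $X=T\zeta$ with $T=\|X\|/\sqrt d$. Then $\zeta$ is uniform on the sphere of radius $\sqrt d$ and independent of $T$. Choose coordinates in which $\hat\beta=\hat Re_1$ and $\beta^*=\gamma(\cos\hat\theta\,e_1+\sin\hat\theta\,e_2)$. We have $\Gamma_k=\mathbb E[g_d(T)\mid A_k]$ and $\Pi_k=\mathbb E[\tilde g_d(T)\mid A_k]$, where
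$$g_d(t)=\mathbb E\big[\sigma(\hat Rt|\zeta_1|)-\sigma(\gamma t\cos\hat\theta\,|\zeta_1|+\gamma t\sin\hat\theta\,\zeta_2)\big],$$
$$\tilde g_d(t)=\mathbb E\big[\sigma(\hat Rt|\zeta_1|)-\sigma(\gamma t\cos\hat\theta\,|\zeta_1|+\gamma\sin\hat\theta\,Z)\big].$$

Couple the dimensions by taking $X=(Z_1,\dots,Z_d)$. Then $\mathbb E(\zeta_i-Z_i)^2=\mathbb E(T-1)^2\le2/d$. Each term above therefore has the form $\mathbb E\sigma(tx_d+y_d)$ with $(x_d,y_d)$ convergent in $L^2$. Since $\sigma'$ is bounded and Lipschitz, the derivatives in $t$ are uniformly bounded and converge locally uniformly.

By (3), the limit of $g_d$ is
$$g(t)=\frac1\pi\mathbb E\Big[\arctan\frac{Rt}V-\arctan\frac{\gamma t\cos\theta}{\sqrt{V^2+\gamma^2t^2\sin^2\theta}}\Big].$$
The limit $\tilde g$ has $V_\theta$ in place of the square root. Using $V_\theta^2+\gamma^2\cos^2\theta=W$, differentiation gives $g'(1)=D_\Gamma$ and $\tilde g'(1)=D_\Pi$. The remaining steps are the same for both families.

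**The size of the differences.** The variable $\sqrt{2d}(T-1)$ is bounded in $L^2$ and converges in law to $Z$. Its conditional mean on $A_k$ thus tends to $z_k$. The mean value theorem and the properties of $g_d'$ give $\sqrt{2d}(\Gamma_k-g_d(1))\to D_\Gamma z_k$.

**The ordering.** Suppose $D_\Gamma>0$; the negative case is symmetric. Choose $\delta>0$ so that $g_d'\ge D_\Gamma/2$ on $[1-\delta,1+\delta]$ for large $d$. We have $\epsilon_d:=\mathbb P(|T-1|>\delta)\le2e^{-c_\delta d}$. If $t_d$ is the quantile function of $T$, then
$$\Gamma_k-\Gamma_{k-1}=K\int_{(k-2)/K}^{(k-1)/K}\big[g_d(t_d(q+1/K))-g_d(t_d(q))\big]\,dq .$$
The $\chi_d$ densities are bounded uniformly in $d$, so $t_d(q+1/K)-t_d(q)\ge1/(CK\sqrt d)$. Both quantiles lie in $[1-\delta,1+\delta]$ outside a set of $q$ of measure at most $2\epsilon_d$. On that set the integrand is at least $-2$. Therefore
$$\Gamma_k-\Gamma_{k-1}\ge(1-2K\epsilon_d)\frac{D_\Gamma}{2CK\sqrt d}-4K\epsilon_d .$$
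For large $d$ this is positive for every $K\le e^{c_\delta d/3}$. ∎

### A.3 Proof of Theorem 3.3

Use the coordinates above. Confidence $u$ means $X_1=z:=\sigma^{-1}(u)/\hat R>0$. Given also $\|X\|=r>z$, the other coordinates are uniform on a sphere of radius $\sqrt{r^2-z^2}$. The conditional accuracy is thus
$$\mathbb E\Lambda(x+y\xi),\qquad x=\gamma z\cos\hat\theta>0,\qquad y=\gamma\sin\hat\theta\sqrt{r^2-z^2},$$
where $\xi$ is the first coordinate of a uniform unit vector in $\mathbb R^{d-1}$. This variable is symmetric and almost surely nonzero. For $y>0$,
$$\partial_y\mathbb E\Lambda(x+y\xi)=\tfrac12\mathbb E\big[|\xi|\{\Lambda'(x+y|\xi|)-\Lambda'(x-y|\xi|)\}\big]<0,$$
because $x+y|\xi|>\big|x-y|\xi|\big|$.

Accuracy is therefore strictly decreasing in $r$. The groups are consecutive intervals of radii, so averaging within groups preserves the order. If $\Lambda=\sigma$ and $\hat R\ge\gamma\cos\hat\theta$, the accuracy at each $r>z$ is less than $\sigma(x)\le u$. ∎

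### A.4 Three Lemmas on the Limit of the Estimator

Put
$$\eta=\frac{\kappa}{I(\gamma)},\qquad b=\frac{-\mathbb E[\gamma Z\,\sigma''(\gamma Z)]}{\mathbb E[\gamma^2Z^2\sigma'(\gamma Z)]}.$$
Since $\sigma''(z)=-\sigma'(z)\tanh(z/2)$, we have $0<b\le1/2$.

**Lemma A.2 (Uniform expansion).** *There is an absolute $\eta_0>0$ such that, for all $\gamma>0$ and $0<\eta\le\eta_0$, we have $\kappa<h(\gamma)$, $R>\gamma$, and*
$$s^2=\eta+O(\eta^{3/2}),\qquad \alpha=\gamma(1+b\eta/2)+O(\max\{\gamma,1\}\,\eta^{3/2}).$$
*The implied constants are absolute.*

*Proof.* Let $\bar\gamma=\min\{\gamma,1\}$, $Q=\gamma M$ and $U=Q/\bar\gamma$. Define a probability measure by
$$\langle f\rangle=\frac{\mathbb E[\sigma(-Q)f]}{2I(\gamma)}.$$
Under it, $G$ is still standard normal and independent of $Q$. The variable $Q$ has an even density proportional to $\sigma'(q)e^{-q^2/(2\gamma^2)}$. For every $\gamma$, the density of $U$ is proportional to a function lying between $\sigma'(u)e^{-u^2/2}$ and $Ce^{-|u|}$. Hence, with absolute constants,
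$$\langle U^2\rangle\ge C^{-1},\qquad \langle e^{|U|/2}\rangle\le C. \tag{7}$$
The same density bounds show that $b=\langle Q\tanh(Q/2)\rangle/\langle Q^2\rangle$ is bounded away from zero for $\gamma\ge1$.

With $r=\psi/\sigma(-Q)$, system (2) becomes
$$\langle Ur\rangle=0,\qquad \lambda^2B_1=\eta s^2,\qquad \lambda B_2=\eta,$$
where
$$B_1=2\langle\sigma(-Q)r^2\rangle,\qquad B_2=2\Big\langle\frac{r\,\sigma(P)}{1+\lambda\sigma'(P)}\Big\rangle .$$

Write $\alpha=\gamma(1+\eta x/\bar\gamma)$, $s^2=\eta v$ and $\lambda=\eta l$, with $(x,v,l)$ in the box $[-1,1]\times[\frac12,2]^2$. For $\eta\le1$,
$$\delta:=P-Q=\eta xU+sG+\lambda\psi,\qquad |\delta|\le2\sqrt\eta\,(1+|U|+|G|).$$
The first three derivatives of $q\mapsto\sigma(-q)$ are bounded in absolute value by $\sigma(-q)$, and $\sigma(-q-t)\le\sigma(-q)e^{|t|}$. Taylor's theorem gives
$$r=1-\sigma(Q)\delta+\tfrac12\sigma(Q)\tanh(Q/2)\,\delta^2+O(|\delta|^3e^{|\delta|}).$$
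Also $\psi=\sigma(-Q)+O(|\delta|)$. For small $\eta$, (7) bounds the expectations of all remainders uniformly in $\gamma$ and over the box. As $\langle\sigma(\pm Q)\rangle=1/2$, we obtain $B_1,B_2=1+O(\sqrt\eta)$ and
$$\langle Ur\rangle=-\eta x\langle U^2\sigma(Q)\rangle-\lambda\langle U\sigma'(Q)\rangle+\frac{s^2}2\langle U\sigma(Q)\tanh(Q/2)\rangle+O(\eta^{3/2}).$$
By symmetry, the middle term vanishes and $\sigma(Q)$ may be replaced by $1/2$ in the other two. Thus
$$\langle Ur\rangle=\frac{\eta\langle U^2\rangle}2\Big(-x+\frac{\bar\gamma bv}2+O(\sqrt\eta)\Big).$$

For small $\eta_0$, the continuous map
$$(x,v,l)\mapsto\Big(x+\frac{2\langle Ur\rangle}{\eta\langle U^2\rangle},\ \frac{B_1}{B_2^2},\ \frac1{B_2}\Big)=\Big(\frac{\bar\gamma bv}2,1,1\Big)+O(\sqrt\eta)$$
sends the box into itself. By Brouwer's theorem it has a fixed point. That point solves (2) and satisfies the stated expansions. By Fact A.1, it is the only solution and $\kappa<h(\gamma)$.

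For $\gamma\le1$, the expansions give $R^2-\gamma^2\ge\eta-O(\eta^{3/2})>0$. For $\gamma\ge1$, they give $\alpha>\gamma$, because $b$ is bounded below. ∎

**Lemma A.3 (Angle and divergence).** *Fix $\gamma>0$. There is $c_\gamma>0$ such that $\alpha/s\ge c_\gamma\sqrt\kappa$ for all $0<\kappa<h(\gamma)$. In particular $0<\theta<\pi/2$. Moreover, $R\to\infty$ as $\kappa\uparrow h(\gamma)$.*

*Proof.* By (2), $\|\psi\|_2=\sqrt\kappa\,s/\lambda$ and $-\mathbb E[G\psi]=\sqrt\kappa\|\psi\|_2$. Let $\chi=\sigma(-\gamma M)$. Integration by parts against the density of $M$ gives
$$0=\mathbb E[M\psi]=\alpha\,\mathbb E\psi'+\gamma\,\mathbb E[\chi\psi],$$
so $\alpha=\gamma\lambda\,\mathbb E[\chi\psi]/\kappa$. Hölder's inequality with exponents $4,2,4$ yields
$$\sqrt\kappa\|\psi\|_2\le\mathbb E\big[|G|\chi^{-1/2}\cdot(\chi\psi)^{1/2}\cdot\psi^{1/2}\big]\le(3\mathbb E\chi^{-2})^{1/4}(\mathbb E[\chi\psi])^{1/2}\|\psi\|_2^{1/2}.$$
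Hence $\alpha/s\ge\gamma\sqrt\kappa\,(3\mathbb E\chi^{-2})^{-1/2}$. The last expectation is finite because $M$ has Gaussian tails.

Next, let $t_*$ attain the minimum defining $h(\gamma)$, and set $\xi=G+t_*M$. Then
$$\sqrt\kappa\|\psi\|_2=-\mathbb E[\xi\psi]\le\sqrt{h(\gamma)}\,\|\psi\|_2-\mathbb E[\xi_+\psi].$$
Let $N=\sqrt{M^2+G^2}$, so that $|\alpha M+sG|\le RN$. Since $|\psi'|\le\psi$, we have $\psi_0e^{-RN}\le\psi\le\psi_0e^{RN}$, where $\psi_0>0$ is the value of $\psi$ at argument zero. Consequently
$$\sqrt{h(\gamma)}-\sqrt\kappa\ \ge\ \frac{\mathbb E[\xi_+e^{-RN}]}{(\mathbb Ee^{2RN})^{1/2}}.$$
The right side is a positive decreasing function of $R$ with no other dependence on $\kappa$. The left side tends to zero, so $R\to\infty$. ∎

**Lemma A.4 (Regularity).** *The set of $(\gamma,\kappa)$ at which (2) is solvable is relatively open in $[0,\infty)\times(0,1)$. On this set the solution is continuous, and it is real analytic in $\kappa$.*

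*Proof.* For fixed $M$, change the variable of integration from $G$ to $P$:
$$G=\frac{P-\lambda\sigma(-P)-\alpha M}{s},\qquad dG=\frac{1+\lambda\sigma'(P)}s\,dP.$$
The integrands in (2) are then holomorphic in $(\alpha,s,\lambda)$. In a small complex neighborhood of an admissible real point, $\operatorname{Re}(M^2+G^2)\ge C^{-1}(M^2+P^2)-C$. This gives an integrable majorant independent of $\gamma$. The expectations are therefore analytic in $(\alpha,s,\lambda)$. They and their derivatives in these variables are jointly continuous in $(\alpha,s,\lambda,\gamma)$.

We now show that the Jacobian in $(\alpha,s,\lambda)$ is invertible at a solution. Put $m=s/\lambda$, and let dots denote differentiation along a vector in its kernel. Then
$$\mathbb E[M\dot\psi]=0,\qquad \mathbb E[G\dot\psi]=-\kappa\dot m,\qquad \mathbb E[\psi\dot\psi]=\kappa m\dot m .$$
As $\mathbb E\psi^2=\kappa m^2$, the last identity and Cauchy–Schwarz give $\mathbb E\dot\psi^2\ge\kappa\dot m^2$. We also have
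$$\dot P=\dot\alpha M+\dot sG+\dot\lambda\psi+\lambda\dot\psi,\qquad \dot\psi=-\sigma'(P)\dot P,\qquad \dot s-m\dot\lambda=\lambda\dot m .$$
It follows that
$$-\mathbb E[\sigma'(P)\dot P^2]=\mathbb E[\dot\psi\dot P]=\lambda(\mathbb E\dot\psi^2-\kappa\dot m^2)\ge0 .$$
Thus $\dot P=\dot\psi=0$, and $\dot\alpha M+\dot sG+\dot\lambda\psi=0$ almost surely. Since $\psi$ is bounded and $(M,G)$ has full support, $\dot\alpha=\dot s=0$. Then $\dot\lambda=0$, as $\psi>0$. The implicit function theorem and the uniqueness in Fact A.1 complete the proof. ∎

### A.5 Moment Inequalities

Let $\rho=V/\sqrt W\in(0,1)$, and let $\nu$ be the law of $V$ reweighted by $V^{-1}$. Define the following functions of $\gamma$:
$$\mu_j=\mathbb E_\nu\rho^j,\qquad H=\frac{\mu_1\mu_2}{\mu_3},\qquad p=\frac{2\mu_4}{\mu_2}-1,$$
$$J_\Gamma=1+Hp,\qquad J_\Pi=2\mu_2-1+Hp .$$
From the definition of $F$,
$$F(\gamma)=\gamma\mu_2\,\mathbb EV^{-1},\qquad F'(\gamma)=\mathbb E\frac{V(V^2-\gamma^2)}{W^2}=\mu_2\,p\,\mathbb EV^{-1}.$$
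We have $\mathbb E[\gamma Z\sigma''(\gamma Z)]=\gamma I'$, and integration by parts gives $\mathbb E[\gamma^2Z^2\sigma'(\gamma Z)]=\gamma^2(I+\gamma I')$. By (6),
$$1+\gamma^2b=\frac{I}{I+\gamma I'}=\frac{\mathbb EW^{-1/2}}{\mathbb E[V^2W^{-3/2}]}=\frac{\mu_1}{\mu_3}.$$
Therefore
$$(1+\gamma^2b)F'(\gamma)=Hp\,\mathbb EV^{-1}. \tag{8}$$

**Lemma A.5.**

1. *For $\gamma\ge1$, we have $J_\Gamma(\gamma)\ge1-H(1)>0$.*
2. *For $0<\gamma\le\sqrt2$, we have $\mu_2>1/2$ and $F'(\gamma)>0$.*
3. *The function $J_\Pi$ has exactly one zero $\gamma_c$. It is positive before $\gamma_c$ and negative after it, and $\sqrt2<\gamma_c<1.9$.*

*Proof.* (1) The variable $\rho$ is nondegenerate, so $j\mapsto\mu_j$ is strictly log-convex, with $\mu_0=1$. Hence $H<1$, $p>2\mu_2-1$, and $\mu_{j+2}/\mu_j$ increases in $j$. From $\gamma\,\partial_\gamma\rho=-\rho(1-\rho^2)$ we get
$$\gamma(\log H)'=\frac{\mu_3}{\mu_1}+2\frac{\mu_4}{\mu_2}-3\frac{\mu_5}{\mu_3}<0 .$$
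Since $p>-1$, it follows that $J_\Gamma>1-H\ge1-H(1)$ for $\gamma\ge1$.

(2) By (5), $\mathbb E_\nu V^{-2}=1/2$. Jensen's inequality gives
$$\mu_2=\mathbb E_\nu(1+\gamma^2V^{-2})^{-1}>(1+\gamma^2/2)^{-1}\ge1/2 .$$
Thus $p>2\mu_2-1>0$, so $F'>0$ and $J_\Pi>0$ on $(0,\sqrt2]$.

(3) By (4),
$$p=\frac{\gamma F'(\gamma)}{F(\gamma)}=1-\mathbb E_\gamma[z\tanh(z/2)],$$
where $\mathbb E_\gamma$ refers to the density proportional to $z\sigma'(z)e^{-z^2/(2\gamma^2)}$ on $(0,\infty)$. This family has a strictly increasing likelihood ratio, so $p$ is strictly decreasing.

On the interval where $p>0$, the functions $\mu_2$, $H$ and $p$ are positive and strictly decreasing, so $J_\Pi$ is strictly decreasing. Where $p\le0$, we have $2\mu_2-1<p\le0$, so $J_\Pi<0$.

It remains to show that $p\le0$ at some point below $1.9$. For $v>0$, the quantity $(1+v^2)^2-2(1+v)$ has the sign of $v-1$. Taking $v=V/\gamma$ gives
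$$F'(\gamma)=\mathbb E\Big[V(V-\gamma)\frac{V+\gamma}{W^2}\Big]\le\frac{\mathbb E[V(V-\gamma)]}{2\gamma^3}.$$
By (5), the right side vanishes at $\gamma=\pi^2/(3\sqrt{2\pi}\log2)<1.9$. ∎

### A.6 Proof of Theorem 3.1

By Lemma A.3 and Proposition 3.2, the orderings follow from the signs of $D_\Gamma>D_\Pi$. In each of (a)–(d) we also obtain $R>\gamma$, so Theorem 3.3 gives the positivity claim. Throughout, "small $\eta$" means that $\eta$ is below an absolute constant.

**Small $\eta$ and $\gamma\le1$.** Lemma A.2 gives $\gamma<R\le\sqrt2$. Hence $F(R)>F(\gamma)$ by Lemma A.5(2). The inequality $\mu_2>1/2$ says that $\mathbb E[\gamma^2/(VW)]<\mathbb E[V/W]$. Using $V_\theta\le V+\gamma^2\sin^2\theta/(2V)$, we get
$$\gamma\cos\theta\ \mathbb E\frac{V_\theta}W\le\Big(1-\frac{\sin^2\theta}2\Big)\Big(1+\frac{\sin^2\theta}2\Big)F(\gamma)<F(R).$$
Thus $D_\Gamma>D_\Pi>0$.

**Small $\eta$ and $\gamma\ge1$.** All implied constants in this step are absolute. Lemma A.2 gives $R>\gamma$ and
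$$\log\frac R\gamma=\frac{\eta(1+\gamma^2b)}{2\gamma^2}+O(\eta^{3/2}),\qquad y:=\gamma^2\sin^2\theta=\eta+O(\eta^{3/2}).$$
In particular, $\cos\theta=1-\eta/(2\gamma^2)+O(\eta^{3/2})$.

We can write $F(v)=\frac12\mathbb E\operatorname{sech}(\log(v/V))$. Its first two derivatives in $\log v$ are therefore bounded in absolute value by $F(v)\le\mathbb EV/v$. By Taylor's theorem and (8),
$$\gamma F(R)=\gamma F(\gamma)+\frac\eta2Hp\,\mathbb EV^{-1}+O(\eta^{3/2}).$$
The terms subtracted in (1), multiplied by $\gamma$, equal
$$\cos\theta\ \mathbb E\Big[\frac{\gamma^2V}W\Big(1+\frac y{V^2}\Big)^{\mp1/2}\Big]=\gamma F(\gamma)-\frac\eta2\mathbb E\Big[\frac VW\Big(1\pm\frac{\gamma^2}{V^2}\Big)\Big]+O(\eta^{3/2}).$$
The upper signs belong to $D_\Gamma$ and the lower signs to $D_\Pi$. The error is uniform because $(1+x)^{\mp1/2}=1\mp x/2+O(x^2)$ on $[0,\infty)$, $\gamma^2V/W\le V$, and the moments in (5) are finite.

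The last expectation equals $\mathbb EV^{-1}$ for the upper sign and $(2\mu_2-1)\mathbb EV^{-1}$ for the lower sign. Subtracting, we obtain
$$D_\Gamma=\frac{\eta}{4\sqrt{2\pi}\,\gamma}\big(J_\Gamma(\gamma)+O(\sqrt\eta)\big),\qquad D_\Pi=\frac{\eta}{4\sqrt{2\pi}\,\gamma}\big(J_\Pi(\gamma)+O(\sqrt\eta)\big). \tag{9}$$

**Proving (a).** By (6), $\kappa\le c/(1+\gamma)$ implies $\eta\le5c$. For a small absolute $c$, Lemma A.2 gives $\kappa<h(\gamma)$. The two steps above and Lemma A.5(1) give $D_\Gamma>0$ for every $\gamma>0$.

**Proving (b).** The first step covers $\gamma\le1$ and $\kappa\le\kappa_*$, for an absolute $\kappa_*>0$. We may assume $\kappa_1>\kappa_*$. Since $h(0)=1/2$, system (2) is solvable on the compact set $\{0\}\times[\kappa_*,\kappa_1]$. By Lemma A.4, it is solvable on $[0,c_0]\times[\kappa_*,\kappa_1]$ for some $c_0\in(0,1]$, and there $R$ stays in a compact subset of $(0,\infty)$.

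On this rectangle, $\kappa<h(\gamma)$ by Fact A.1, and $F(R)$ is bounded away from zero. The term subtracted in $\pi D_\Pi$ is at most $\gamma\,\mathbb EV^{-1}$. After reducing $c_0$, we have $D_\Pi>0$ and $R>\gamma$.

**Proving (c).** The first step covers $\gamma\le1$. If $1\le c_0<\gamma_c$, then $J_\Pi$ has a positive minimum on $[1,c_0]$ by Lemma A.5(3). So (9) gives $D_\Pi>0$ on this interval for all $\kappa$ below some $\kappa_0>0$. If $\gamma>\gamma_c$, then $J_\Pi(\gamma)<0$, and (9) gives $D_\Pi<0$ for small $\kappa$.

**Proving (d).** Since $V_\theta\le\sqrt W$,
$$\pi D_\Gamma\le\frac{\mathbb EV}R-\gamma\cos\theta\ \mathbb E[V^2W^{-3/2}].$$
As $\kappa\uparrow h(\gamma)$, Lemma A.3 shows that $R\to\infty$ while $\cos\theta$ stays bounded away from zero. Eventually $D_\Pi<D_\Gamma<0$ and $R>\gamma$.

**Proving (e).** The function $F$ is holomorphic on $\{|\arg v|<\pi/4\}$. The other expectations in (1) are holomorphic in $y=\gamma^2\sin^2\theta$ on $\{\operatorname{Re}y>0\}$. By Lemma A.4, $D_\Gamma$ and $D_\Pi$ are real analytic in $\kappa\in(0,h(\gamma))$.

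We have shown that $D_\Gamma$ has no zeros near either endpoint. Its zeros are therefore isolated and lie in a compact subinterval, so there are finitely many. The same argument applies to $D_\Pi$ when $\gamma\ne\gamma_c$. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** The population cross-entropy is strictly convex in the rescaled norm $v=\hat R/\tau$. Its derivative is
$$\mathbb E\big[Z_1\{\sigma(vZ_1)-\sigma(\gamma\cos\hat\theta\,Z_1+\gamma\sin\hat\theta\,Z_2)\}\big]=vI(v)-\gamma I(\gamma)\cos\hat\theta .$$
The function $vI(v)=\mathbb E[Z\sigma(vZ)]$ is continuous, strictly increasing, and zero at zero. The optimal norm therefore converges in probability to the $v_*\in(0,\gamma)$ with $v_*I(v_*)=\gamma I(\gamma)\cos\theta$.

For $v'>v>0$, the ratio $\sigma'(v'z)/\sigma'(vz)$ decreases in $z>0$. By (4), the function
$$\frac{F(v)}{vI(v)}=\pi\frac{\mathbb E[|Z|\sigma'(vZ)]}{\mathbb E\sigma'(vZ)}$$
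is thus decreasing in $v$. Hence
$$F(v_*)\ge F(\gamma)\cos\theta>\gamma\cos\theta\ \mathbb E\frac{V^2}{WV_\theta}.$$
So $D_\Gamma>0$ at $(v_*,\theta)$, and Proposition 3.2 applies to the rescaled estimator. Lemma A.3 verifies the angle condition for the estimator of §2. ∎

**Proof of Theorem 4.2.** Let $\omega$ be a uniform unit vector in $\mathbb R^d$ and put $q(v)=\mathbb E[\omega_1\sigma(v\omega_1)]$. Then $q(0)=0$ and $q'>0$. On the sphere $\|X\|=r$, the derivative of the cross-entropy in $w=1/\tau$ is
$$\hat Rr\big[q(w\hat Rr)-q(\gamma r)\cos\hat\theta\big]. \tag{10}$$
The optimal temperature on this sphere is $\tau(r)=\hat Rr/v(r)$, where $v(r)\in(0,\gamma r)$ solves $q(v(r))=q(\gamma r)\cos\hat\theta$.

Integration by parts gives $q(v)=C_d\int_0^1(1-t^2)^{(d-1)/2}\,v\sigma'(vt)\,dt$. Therefore
$$e(v):=\frac{vq'(v)}{q(v)}=1-\mathbb E_v[z\tanh(z/2)],$$
where $\mathbb E_v$ refers to the density proportional to $(1-z^2/v^2)_+^{(d-1)/2}\sigma'(z)$ on $(0,\infty)$. These laws are distinct and increase with $v$ in likelihood ratio order. So the positive function $e$ is strictly decreasing, and
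$$\frac{d\log\tau(r)}{d\log r}=1-\frac{e(\gamma r)}{e(v(r))}>0 .$$

The derivative of a group's loss is the average of (10) over its radii. It is strictly increasing in $w$, negative at $w=0$, and positive at $w=\gamma/\hat R$. Each group thus has a unique optimal temperature.

Let $r_k$ be the radius separating $A_{k-1}$ from $A_k$. At $w=1/\tau(r_k)$, expression (10) is negative for $r<r_k$ and positive for $r>r_k$. Hence $\tau_{k-1}<\tau(r_k)<\tau_k$. ∎

## B Limitations

**The Phase Boundary.** We prove that $D_\Gamma$ changes sign at least once and at most finitely often as $\kappa$ varies. We do not prove that it changes sign exactly once, and we do not treat parameters at which the criterion vanishes. The constant $c$ in Theorem 3.1(a) is not computed.

**The Model.** Theorems 3.1 and 4.1 are asymptotic and use Gaussian inputs. All results concern binary linear classifiers, with atypicality computed from the true marginal density and temperatures fitted to the population loss.
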